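\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_\Sigma}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\begin{document}

\title{How Well Linear Information Coupling Approximates\\ the Sum Capacity of Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear information coupling problems of Huang and Zheng replace mutual information by a squared Euclidean norm, which makes single-letterization easy. We show what such a problem says about the true sum capacity of a discrete memoryless broadcast channel with $K$ receivers and private messages. Let $\Gamma$ be the single-letter coupling value when each receiver is assigned one independent uniform bit. The sum capacity is at least $\Gamma/2$. If the output alphabets have at most $q$ letters, we prove that it is at most $O(q\log^5K)\,\Gamma$, and also at most $O(\sqrt K\log^4(Kq))\,\Gamma$. These bounds hold for every input alphabet and need no locality assumption. Thus, for fixed $q$, a single-letter formula determines the sum capacity to within a polylogarithmic factor, whereas time division guarantees only the factor $K$. The exponent $1/2$ in the second bound is optimal, already for very noisy channels with $q=4K$.
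\end{abstract}

\section{Introduction}

The capacity of a broadcast channel is easy to write as a multi-letter optimization, and the long-standing problem is to reduce it to a finite one. The classical single-letter inner bounds are those of Cover and van der Meulen \cite{Cover} and of Marton \cite{Marton}. Marton's bound was recently shown to be strictly suboptimal for two receivers \cite{HLL}, and the exact two-receiver description in \cite{SS} has auxiliary alphabets of unbounded size. With $K$ receivers, even the order of magnitude of the sum capacity is in question. Time division comes within a factor $K$ of it. Closer approximations are known for special models, such as Gaussian networks \cite{KRV} and one-shot coding for deterministic channels \cite{FF}. We know of no earlier sublinear factor that covers all channels with a given output alphabet, even a binary one.

Huang and Zheng \cite{HZ}, following Borade and Zheng \cite{BZ}, proposed a geometric route. They encode information in small perturbations of an input distribution, so that each channel acts as a linear map and each mutual information becomes a squared norm. The resulting linear information coupling problems single-letterize for two receivers and have finite-letter solutions for more. The method was extended to networks in \cite{HSZ}. However, as the extended version of \cite{HZ} points out, it does not answer the capacity question. A code of positive rate is not a small perturbation of anything, and a receiver may decode from correlations between letters that no first-order perturbation describes.

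In this paper, we bound the loss. We keep the quadratic objective of \cite{HZ}, and replace its constraint on the size of the perturbations by the requirement that $K$ independent bits realize them simultaneously. Call the optimal value $\Gamma$, and let $\Cs$ be the private-message sum capacity. For every channel with output alphabets of size at most $q$, we prove
\[
\tfrac12\Gamma\ \le\ \Cs\ \le\ c\,\min\big\{q\log^5(eK),\ \sqrt K\log^4(eKq)\big\}\,\Gamma ,
\]
where $c$ is an absolute constant. For channels with bounded likelihood ratios, which include the very noisy channels, the factor is $O(\sqrt K\log^{3/2}K)$ whatever the alphabets. We also show that the worst-case ratio $\Cs/\Gamma$ is at least of order $\max\{\log K,\sqrt{\min(K,q)}\}$. It is therefore polylogarithmic for fixed $q$, and equal to $K^{1/2+o(1)}$ for $K\le q\le K^{O(1)}$. We do not determine it for the other values of $q$.

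Section \ref{sec:local} defines $\Gamma$ and collects the basic inequalities. Section \ref{sec:small} treats small output alphabets. Section \ref{sec:gen} proves the square-root bound and draws a consequence for the capacity region. Section \ref{sec:hm} constructs channels that meet this bound up to logarithmic factors.

\section{The Local Geometry}\label{sec:local}

Throughout, $K\ge2$, channel alphabets are finite, logarithms are natural, and $\ell=\log(eK)$. The letter $c$ denotes positive absolute constants, which may change from line to line. Receiver $k$ has channel matrix $W_k$, an output alphabet $\cY_k$ of size at most $q$, and individual capacity $C_k$. Put $S=\sum_kC_k$, so that $\Cs\le S\le K\Cs$. We assume $\Cs>0$. Fano's inequality and random coding give the standard formula
\begin{equation}\label{eq:multi}
\Cs=\sup\ \frac1n\sum_kI(M_k;Y_k^n),
\end{equation}
where the supremum is over $n$, independent finite variables $M_1,\dots,M_K$, and encoders $X^n=x^n(M_1,\dots,M_K)$.

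Let $U_1,\dots,U_K$ be independent uniform signs, and let $X=f(U_1,\dots,U_K)$. In the notation of \cite{HZ}, the weighted perturbation vector $L_k$ and the divergence transition matrix $B_k$ are defined by
\[
P_{X|U_k=\pm1}=P_X\pm\big[\sqrt{P_X}\big]L_k,\qquad B_k=\big[\sqrt{P_{Y_k}}^{\,-1}\big]W_k\big[\sqrt{P_X}\big].
\]
Brackets denote diagonal matrices, and letters of probability zero are omitted. The \emph{coupling value} of the channel is
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{f:\{\pm1\}^K\to\cX}\ \sum_k\|B_kL_k\|^2 .
\end{equation}
This is a maximum over finitely many maps, for one use of the channel.

If $P^\pm$ are the laws of $Y_k$ given $U_k=\pm1$, then $\|B_kL_k\|^2=\sum_y(P^+-P^-)^2/(2P^++2P^-)$. This is an $f$-divergence, so degrading the channels cannot increase $\Gamma$. Write $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ for the squared Hellinger distance. Comparing term by term gives
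\begin{equation}\label{eq:compare}
\tfrac12h^2(P^+,P^-)\le\|B_kL_k\|^2\le2I(U_k;Y_k).
\end{equation}
Hence $\Cs\ge\Gamma/2$, by \eqref{eq:multi} with $n=1$. Applying \eqref{eq:Gamma} and \eqref{eq:compare} to each letter separately gives the single-letterization that we need.

\begin{lemma}\label{lem:single}
Let $A\subseteq[K]$, and let $X^N$ be a function of independent uniform signs $(U_k)_{k\in A}$. If $P^\pm_{kt}$ is the law of $Y_{kt}$ given $U_k=\pm1$, then $\sum_{k\in A}\sum_{t\le N}h^2(P^+_{kt},P^-_{kt})\le2N\Gamma$.
\end{lemma}

Letting one sign choose between two inputs $x,x'$, we also get
\begin{equation}\label{eq:rows}
h^2\big(W_k(\cdot|x),W_k(\cdot|x')\big)\le\min\{2\Gamma,\,4C_k\}.
\end{equation}

We use two more standard facts. First \cite{BM},
\begin{equation}\label{eq:KLH}
h^2(P,Q)\le D(P\|Q)\le(2+\log\kappa)\,h^2(P,Q)\qquad\text{if }P\le\kappa Q.
\end{equation}
The upper bound is the sum of the inequalities $r\log r-r+1\le(2+\log\kappa)(\sqrt r-1)^2$ at $r=P(y)/Q(y)$, weighted by $Q(y)$. Second, if $Y'$ is obtained by degrading $Y$ letter by letter, then
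\begin{equation}\label{eq:loss}
I(M;Y^n)-I(M;Y'^n)\le I(X^n;Y^n|Y'^n)\le n\max_{P_X}I(X;Y|Y').
\end{equation}

\section{The Broadcast Channel with Small Output Alphabets}\label{sec:small}

We begin with the case in which the coupling value is most accurate.

\begin{thm}\label{thm:small}
Every $K$-receiver broadcast channel with output alphabets of size at most $q$ satisfies $\Cs\le c\,q\,\ell^5\,\Gamma$.
\end{thm}

The idea is to build a single channel, of capacity not much larger than $\Gamma$, that dominates all $K$ receivers in the local geometry at every operating point. The local comparisons then integrate to a global one, as in the $\chi^2$ characterization of the less noisy order \cite{MP}.

We need one published tool. A set $F\subseteq[0,1]^K$ \emph{$\gamma$-shatters} $A\subseteq[K]$ if there are thresholds $s_k$ with the following property: for each $u\in\{\pm1\}^A$, some $z\in F$ has $u_k(z_k-s_k)\ge\gamma$ for all $k\in A$. Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} proved that, for $0<\epsilon\le1$, if $F$ does not $(\epsilon/4)$-shatter any set of more than $v$ coordinates, then it has an $\epsilon$-net in the maximum norm whose log-cardinality is at most $c(v+1)\log^2(eK/\epsilon)$.

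\begin{proof}[Proof of Theorem \ref{thm:small}]
\emph{Step 1: quantization.} Take all output alphabets to be $[q]$. Put $\Delta=\sqrt{2\Gamma}$ and $a_{ky}=\min_x\sqrt{W_k(y|x)}$. For each $y$, define
\[
z_y(x)=\Big(\Delta^{-1}\big(\sqrt{W_k(y|x)}-a_{ky}\big)\Big)_{k\le K}.
\]
These vectors lie in $[0,1]^K$ by \eqref{eq:rows}. Suppose that $\{z_y(x):x\in\cX\}$ $\gamma$-shatters $A$. Sending the input associated with each sign pattern gives $\sqrt{P_k^+(y)}-\sqrt{P_k^-(y)}\ge2\Delta\gamma$ for every $k\in A$. Lemma \ref{lem:single} then gives $|A|\le1/(4\gamma^2)$.

Let $A_{yj}(x)$ be a point nearest to $z_y(x)$ in a smallest $2^{-j}$-net of this set, with $A_{y0}$ constant. For $j\ge1$, put $T_{yj}=(A_{yj},A_{y,j-1})$, and let $N_{yj}$ be the number of values that it takes. The result just quoted, and the use of a grid, give the two bounds
\begin{equation}\label{eq:nets}
\log N_{yj}\le c\,\min\{4^j(j+\ell)^2,\ Kj\}.
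\end{equation}

\emph{Step 2: local comparison.} Fix $k$ and $y$, write $w(x)=W_k(y|x)$, and define
\[
w_j(x)=\Big(a_{ky}+\Delta\big(A_{yj}(x)_k-2^{-j}\big)_+\Big)^2.
\]
Then $0\le\sqrt w-\sqrt{w_j}\le2\Delta2^{-j}$, so $0\le w-w_j\le4\Delta2^{-j}\sqrt w$. Hence $w=w_0+\sum_{j\ge1}\delta_j$, where $w_0$ is constant, $\delta_j=w_j-w_{j-1}$ is a function of $T_{yj}$, and $|\delta_j|\le8\Delta2^{-j}\sqrt w$. For input distributions $P\ll Q$, the Cauchy--Schwarz inequality gives
\[
(\E_P\delta_j-\E_Q\delta_j)^2\le128\,\Gamma\,4^{-j}\,(\E_Qw)\,\chi^2(P_{T_{yj}}\|Q_{T_{yj}}).
\]
Use Cauchy--Schwarz again, with $\sum_{j\ge1}(\ell+j^2/\ell)^{-1}\le2$, then divide by $\E_Qw$ and sum over $y$. This yields
\[
\chi^2(W_kP\|W_kQ)\le\sum_{y,j}\eta_j\,\chi^2(P_{T_{yj}}\|Q_{T_{yj}}),\qquad\eta_j=256\,\Gamma\,(\ell+j^2/\ell)\,4^{-j}.
\]
The identity $D(P\|Q)=\int_0^1\chi^2\big(P\,\|\,sP+(1-s)Q\big)\frac{ds}{1-s}$ transfers this inequality to K-L divergences.

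Let $\eta=\sum_{y,j}\eta_j$. Let $Z$ be the output of the channel that picks $(y,j)$ with probability $\eta_j/\eta$ and reveals $(y,j,T_{yj}(X))$. We have shown that
\begin{equation}\label{eq:dom}
I(V;Y_k)\le\eta\,I(V;Z)\qquad\text{for every $k$ and every }V\to X\to(Y_k,Z).
\end{equation}
The capacity of the channel to $Z$ is at most $\bar H/\eta$, where $\bar H=\sum_{y,j}\eta_j\log N_{yj}$. Using the first bound in \eqref{eq:nets} for $j\le\log_2K$, and the second for larger $j$, gives $\bar H\le c\,q\,\ell^4\,\Gamma$.

\emph{Step 3: from one letter to codes.} Let $\alpha=\min\{1,1/\eta\}$. Let $Y_k'$ be $Y_k$ erased with probability $1-\alpha$, and let $Z'$ be $Z$ erased with probability $1-\alpha\eta$. By \eqref{eq:dom}, $I(V;Y_k')\le I(V;Z')$. This extends to blocks: replace the outputs one at a time, conditioning on all the others.

Take any code in \eqref{eq:multi}, and repeat each letter $r=\lceil\alpha^{-1}\log2K\rceil$ times. Since the messages are independent,
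\[
\sum_kI(M_k;Y_k'^{\,nr})\le\sum_kI(M_k;Z'^{\,nr})\le I(X^{nr};Z'^{\,nr})\le nr\alpha\bar H.
\]
From $r$ repetitions, receiver $k$ can simulate $W_k$ followed by an erasure of probability $(1-\alpha)^r\le1/(2K)$. By \eqref{eq:loss}, these erasures cost it at most $nC_k/(2K)$. Thus
\[
\Cs\le r\alpha\bar H+S/(2K)\le(1+\log2K)\bar H+\Cs/2,
\]
which proves the theorem.
\end{proof}

\noindent{\bf Example:} One logarithm is necessary, even for $q=2$. Let $\cX=[K]$ and $Y_k=\mathbf 1\{X=k\}$. This channel is deterministic, so $\Cs=\max H(Y_1,\dots,Y_K)=\log K$ \cite{EK}. For any map $f$, with $p=P_X(k)$, we have $\|B_kL_k\|^2\le\min\{p,1-p\}^2/(p(1-p))\le2p$. Hence $\Gamma\le2$.

\section{The General Broadcast Channel}\label{sec:gen}

For large output alphabets, the right comparison involves a square root. Let $\kappa\in[1,\infty]$ be the least number such that $W_k(y|x)\le\kappa W_k(y|x')$ for all $k,y,x,x'$.

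\begin{thm}\label{thm:sqrt}
Let $\lambda=\log(e\min\{\kappa,Kq\})$. Every $K$-receiver broadcast channel satisfies
\[
\Cs\le c\,\lambda^2\ell^{3/2}\sqrt{\Gamma S}\qquad\text{and}\qquad\Cs\le c\,\lambda^{5/2}\ell^{3/2}\sqrt K\,\Gamma .
\]
\end{thm}

The first bound has the form of Cheeger's inequality. If some code delivers a fraction $\rho$ of the interference-free total $S$, then independent bits on a single letter deliver a fraction $\rho^2$, up to logarithmic factors.

The proof extracts such bits from an arbitrary code. Lemma \ref{lem:dec} turns nearly independent pieces of side information into exactly independent bits. Lemma \ref{lem:pin} arranges the near independence by conditioning. Lemma \ref{lem:rate} shows that a code of large rate must supply useful side information. Until the last step we assume $\kappa<\infty$, and put $\Lambda=2+\log\kappa$.

\subsection{Labels and Their Visibility}

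Fix an encoder $X^n=x^n(M)$, with $M=(M_1,\dots,M_K)$. We allow $M$ to have any law $\nu$, since we will condition on other variables. A \emph{label} is a finite random variable jointly distributed with $M$. Let $\tilde Y_{kt}$ be a fresh output of $W_k$ on input $X_t$, independent of all labels given $M$. We measure how visible a label $V$ is to receiver $k$, given a label $G$, by
\[
e_k(V|G)=\sum_{t\le n}I(V;\tilde Y_{kt}|G),\qquad g_k(V|G)=\sum_{t\le n}\E\,h^2\big(P_{\tilde Y_{kt}|V,G},P_{\tilde Y_{kt}|G}\big).
\]
We omit $G$ when it is constant. The quantity $e_k$ obeys the chain rule, $e_k(M)\le nC_k$, and $g_k\le e_k\le\Lambda g_k$ by \eqref{eq:KLH}. For $\beta>0$, define
\begin{align*}
F_k(\beta)&=\max_V\big[e_k(V)-\beta I(V;M)\big],\\
\Psi_k(\beta)&=e_k(M)-F_k(\beta)=\min_V\big[\beta I(V;M)+e_k(M|V)\big].
\end{align*}
These optimizations are concave or convex envelopes of continuous functions on a simplex. So they are attained, and are continuous in $\nu$. Put $F=\sum_kF_k$. For an integer $J\ge1$, put
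\[
{\cal B}=\{2^i:|i|\le J\},\qquad\Xi=\max_{\beta\in\cal B}\beta F(\beta).
\]

\subsection{From Labels to Independent Bits}

\begin{lemma}\label{lem:dec}
Let $A\subseteq[K]$, let $(V_k)_{k\in A}$ be labels, and let $\tau=\sum_{k\in A}H(V_k)-H(V_A)$. For every $b>0$,
\[
\sum_{k\in A}g_k(V_k)\le16\,n\Gamma+4b\tau+8\sum_{k\in A}F_k(b).
\]
\end{lemma}

\begin{proof}
We first recall the counting behind Natarajan's lemma \cite{Nat}; see \cite{MV} for related uses in geometry. A \emph{pattern} is a set $A'$ of coordinates together with two distinct values $a_k,a_k'$ for each $k\in A'$. A set ${\cal H}\subseteq\prod_k[N_k]$ \emph{shatters} it if the projection of $\cal H$ on $A'$ contains $\prod_{k\in A'}\{a_k,a_k'\}$. Counting the empty pattern, $\cal H$ shatters at least $|\cal H|$ patterns. To see this, slice $\cal H$ by its last coordinate and use induction. A pattern shattered by $s\ge1$ slices is shattered by $\cal H$, and so are $\binom s2\ge s-1$ extensions of it.

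Write $g_k=g_k(V_k)$ and $r_k=g_k/(4b)$. We may assume $\sum_Ar_k>\tau$, as the lemma is otherwise immediate. Fix $\epsilon>0$ and let $m\to\infty$. We replace the law of $(M,V_A)$ by a nearest type with denominator $m$, which changes every quantity in the lemma by $o(1)$.

For each $k\in A$, draw $N_k=\lceil e^{mr_k}\rceil$ independent words $v_k(a)$, uniformly from the type class of $P_{V_k}$. An index tuple $(a_k)_{k\in A}$ has words of joint type $P_{V_A}$ with probability $e^{-m\tau-o(m)}$ \cite{CK}. In that case choose, as a function of these words only, a sequence $M^m$ that completes the joint type $P_{MV_A}$. Call the tuple \emph{good} if, in addition, for every $k$ and every $a\ne a_k$, the empirical mutual information between $v_k(a)$ and $M^m$ is at most $r_k+\epsilon$.

Each such word is independent of $M^m$, and violates this condition with probability at most $e^{-m(r_k+\epsilon)+o(m)}$. By the union bound, the expected number of good tuples is at least $\exp(m(\sum_Ar_k-\tau)-o(m))$. Fix words that attain this number. There are at most $\prod_{A'}N_k^2$ patterns on a given set $A'$. Hence the good tuples shatter a pattern with
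\begin{equation}\label{eq:nat}
2\sum_{k\in A'}r_k\ge\sum_{k\in A}r_k-\tau-o(1).
\end{equation}

Let independent signs $(U_k)_{k\in A'}$ select $a_k$ for $+1$ and $a_k'$ for $-1$. Pick a good tuple with the selected entries, and transmit the $m$ codewords indexed by its sequence $M^m$. Fix $k\in A'$. Let $P_{it}^\pm$ be the law of output $t$ of block $i$ at receiver $k$, given $U_k=\pm1$. Define
\[
\pi_t^\pm(v,y)=\frac1m\sum_{i\le m}\mathbf 1\{v_k(a_k)_i=v\}\,P_{it}^\pm(y),\qquad\pi^0_t=P_{V_k}\times P_{\tilde Y_{kt}}.
\]
Then $\pi_t^+=P_{V_k\tilde Y_{kt}}$, so $\sum_th^2(\pi_t^+,\pi_t^0)=g_k$. By goodness, $\pi_t^-$ is a mixture, with weights not depending on $t$, of laws $P_{V'\tilde Y_{kt}}$ in which $V'\sim P_{V_k}$, $M\sim\nu$ and $I(V';M)\le r_k+\epsilon$. Convexity, $g_k\le e_k$, and the definition of $F_k$ give
\[
\sum_th^2(\pi_t^-,\pi_t^0)\le F_k(b)+b(r_k+\epsilon)=F_k(b)+g_k/4+b\epsilon.
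\]
By data processing and the triangle inequality,
\[
\frac1m\sum_{i,t}h^2(P_{it}^+,P_{it}^-)\ge\sum_t\Big[\tfrac12h^2(\pi_t^+,\pi_t^0)-h^2(\pi_t^-,\pi_t^0)\Big]\ge\frac{g_k}4-F_k(b)-b\epsilon.
\]
By Lemma \ref{lem:single}, the left sides sum over $k\in A'$ to at most $2n\Gamma$. By \eqref{eq:nat}, $\sum_{A'}g_k\ge\frac12\sum_Ag_k-2b\tau-o(1)$. Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Removing the Dependence}

Reducing dependence by conditioning on a little information is the idea of wringing \cite{Dueck} and of pinning \cite{Mon}. We apply it to all the slopes in $\cal B$ at once.

\begin{lemma}\label{lem:pin}
Let $\theta>2^{-J}$. There is a label $\Omega$ with $I(\Omega;M)\le\theta(2J+1)nS$ such that the conditional law of $M$, given any value of $\Omega$, satisfies $\Xi\le2^{15}\Lambda^3n\Gamma/\theta$.
\end{lemma}

\begin{proof}
Write $\Psi_k(\beta|T)$ for the average of $\Psi_k(\beta)$ over the conditional laws of $M$ given a label $T$. Choose $\Omega$ to minimize
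\[
I(\Omega;M)+\theta\sum_k\sum_{\beta\in\cal B}\Psi_k(\beta|\Omega).
\]
The minimum is again a convex envelope, so it is attained. Since $0\le\Psi_k\le nC_k$, comparison with a constant label gives the bound on $I(\Omega;M)$.

From now on, work under the conditional law for one value of $\Omega$. Appending a label $T$ cannot improve the objective, so
\begin{equation}\label{eq:stable}
\theta\sum_k\sum_{\beta\in\cal B}\big[\Psi_k(\beta)-\Psi_k(\beta|T)\big]\le I(T;M).
\end{equation}
Let $V$ be optimal for $\Psi_k(\beta)$, and independent of $T$ given $M$. Then
\[
\Psi_k(\beta|T)\le\beta I(V;M|T)+e_k(M|V,T)\le\Psi_k(\beta)-\beta I(V;T).
\]
Thus every term in \eqref{eq:stable} is nonnegative. If $V_1,\dots,V_K$ are optimal at a common $\beta\in\cal B$, and each is independent of $T$ given $M$, it follows that
\begin{equation}\label{eq:BL}
\theta\beta\sum_kI(V_k;T)\le I(T;M).
\end{equation}
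If instead we take $T=V_k$, then $\Psi_k(\beta|T)\le\Psi_k(\beta)-\beta I(V_k;M)$, and \eqref{eq:stable} gives $\theta\beta I(V_k;M)\le I(V_k;M)$. So $F(\beta)=0$ for $\beta\in\cal B$ with $\theta\beta>1$. In particular, $F$ vanishes on $[2^J,\infty)$.

Assume $\Xi>0$, and let $\beta$ attain it, so that $\theta\beta\le1$. Let $V_1,\dots,V_K$ be optimal at $\beta$ and mutually independent given $M$. Put $e=\sum_ke_k(V_k)$. Then $F(\beta)\le e$ and $\sum_kI(V_k;M)\le e/\beta$.

Include each receiver in a random set $A$, independently with probability $p$. Let $(V_k')_k$ be a copy of $(V_k)_k$ that is independent of it given $M$. The total correlation $\tau$ of $V_A$ satisfies, by \eqref{eq:BL} with $T=V'_A$,
\[
\E\tau=p\sum_k\E\,I(V_k;V_{A\cap[k-1]})\le p\,\E\sum_kI(V_k;V_A')\le\frac p{\theta\beta}\,\E\sum_{k\in A}I(V_k;M)\le\frac{p^2e}{\theta\beta^2}.
\]
Choose $b=2^s\beta$ with $s$ an integer and $32\Lambda\le2^s<64\Lambda$, and choose $p=\theta\beta/(2^{10}\Lambda^2)\le1$. By the choice of $\beta$, we have $F(b)\le2^{-s}F(\beta)\le e/(32\Lambda)$. Averaging Lemma \ref{lem:dec} over $A$ gives
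\[
\frac{pe}\Lambda\le16\,n\Gamma+\frac{pe}{4\Lambda}+\frac{pe}{4\Lambda}.
\]
Therefore $\Xi\le\beta e\le2^{15}\Lambda^3n\Gamma/\theta$.
\end{proof}

\subsection{From Labels to Rates}

\begin{lemma}\label{lem:rate}
Suppose that $2^J\ge4\Lambda$, and that $M_k$ takes at most $e^{nC_k}$ values for each $k$. Put $\phi=\sum_kH(M_k|Y_k^n)$. For every law of $M$,
\[
\sum_kI(M_k;Y_k^n)\le c\,\Lambda\big(J^2(\Xi+\phi)+2^{-J}nS\big).
\]
\end{lemma}

\begin{proof}
Let $\beta_j=2^{-j}$ and $j_0=\lceil\log_2\Lambda\rceil$. For each $k$ we build nested labels $G_{kj}$, $j_0\le j\le J-1$, independent of the channel outputs given $M$. Start from a constant $G_{k,j_0-1}$, and let $G_{kj}=(G_{k,j-1},V)$, where $V$ maximizes $e_k(V|G_{k,j-1})-\beta_jI(V;M|G_{k,j-1})$. By the chain rule and maximality,
\begin{equation}\label{eq:sat}
e_k(V'|G_{kj})\le\beta_jI(V';M|G_{kj})\qquad\text{for every label }V'.
\end{equation}
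Each maximum is nonnegative, so $\beta_jI(G_{kj};M)\le e_k(G_{kj})$. Hence $F_k(\beta_j/2)\ge e_k(G_{kj})/2$, and
\begin{equation}\label{eq:Ej}
\sum_ke_k(G_{kj})\le4\,\Xi/\beta_j .
\end{equation}

Put $Z_k=(M_k,Y_k^n)$ and $t_j=\sum_kg_k(Z_k|G_{kj})$. We compare $t_j$ with $t_{j+1}$. Fix $k$, and abbreviate $G=G_{kj}$, $G^+=G_{k,j+1}$, $Z=Z_k$ and $\tilde Y_t=\tilde Y_{kt}$. Let $\bar P_t=\E[P_{\tilde Y_t|G^+}\,|\,G,Z]$. Since $P_{\tilde Y_t|G,Z}=\E[P_{\tilde Y_t|G^+,Z}\,|\,G,Z]$, joint convexity gives
\[
\sum_t\E\,h^2(P_{\tilde Y_t|G,Z},\bar P_t)\le g_k(Z|G^+).
\]
Now draw $Z'$ from $P_{Z|G^+}$, independently of $M$ given $G^+$. The pair $(G,P_{\tilde Y_t|G,Z'})$ has the same law as $(G,\bar P_t)$. So \eqref{eq:sat} and data processing give
\[
\sum_t\E\,h^2(\bar P_t,P_{\tilde Y_t|G})=g_k(Z'|G)\le\beta_jI(Z';M|G)\le\beta_jI(Z;G^+|G).
\]
Moreover, $I(Z;G^+|G)\le I(Y_k^n;G^+|G)+H(M_k|Y_k^n)$, and
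\[
I(Y_k^n;G^+|G)\le\sum_tI(G^+,Y_k^{t-1};Y_{kt}|G)\le e_k(G^+,Z|G)\le e_k(G^+)+\Lambda g_k(Z|G^+).
\]
Apply the triangle inequality for $h$, in $L^2$ over $k$, $t$ and the probability space. With \eqref{eq:Ej}, it yields
\[
\sqrt{t_j}\le\big(1+\sqrt{\Lambda\beta_j}\big)\sqrt{t_{j+1}}+\sqrt{8\Xi+\phi}.
\]
The product of the factors $1+\sqrt{\Lambda\beta_j}$ over $j\ge j_0$ is bounded by an absolute constant. Also $I(Z_k;M|G_{k,J-1})\le2nC_k$, so \eqref{eq:sat} gives $t_{J-1}\le4\cdot2^{-J}nS$. Hence $t_{j_0}\le c(J^2(\Xi+\phi)+2^{-J}nS)$.

Finally, $I(M_k;Y_k^n)\le\sum_tI(M_k,Y_k^{t-1};Y_{kt})\le e_k(G_{kj_0},Z_k)$. By \eqref{eq:Ej}, the sum of the right side over $k$ is at most $8\Lambda\Xi+\Lambda t_{j_0}$.
\end{proof}

\subsection{The Square-Root Bound}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Suppose first that $\kappa<\infty$. By \eqref{eq:rows} and \eqref{eq:KLH}, we have $C_k\le2\Lambda\Gamma$, so $S\le2K\Lambda\Gamma$. We claim that
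\begin{equation}\label{eq:main}
\Cs\le c\,\Lambda^2\ell^{3/2}\sqrt{\Gamma S}.
\end{equation}
If $\Lambda>K$, this follows from $\Cs^2\le S^2\le2K\Lambda\Gamma S$. So assume $\Lambda\le K$.

Let $J=\lceil c_0\ell\rceil$, for a large absolute constant $c_0$, and let $\theta=\Cs/(4(2J+1)S)$. Since $S\le K\Cs$, we have $\theta>2^{-J}$. Take a sequence of codes with vanishing error probability, rates at most $C_k$, and sum rate arbitrarily close to $\Cs$. For each code, take $\Omega$ from Lemma \ref{lem:pin}, independent of the outputs given $M$. The messages are independent, so
\[
\sum_kI(M_k;Y_k^n)\le\sum_kI(M_k;\Omega)+\sum_kI(M_k;Y_k^n|\Omega)\le I(M;\Omega)+\sum_kI(M_k;Y_k^n|\Omega).
\]
Apply Lemma \ref{lem:rate} to each conditional law. By Fano's inequality, the average of $\phi$ is $o(n)$. Dividing by $n$ and passing to the limit gives
\[
\Cs\le\theta(2J+1)S+c\,\Lambda^4J^2\,\Gamma/\theta+c\,\Lambda2^{-J}S.
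\]
The first term equals $\Cs/4$. The last is at most $cK^22^{-J}\Cs\le\Cs/4$. This proves \eqref{eq:main}. Together with $S\le2K\Lambda\Gamma$, it proves both bounds of the theorem when $\kappa\le Kq$.

For an arbitrary channel, choose for each $k$ and $y$ an input $x_y$ that maximizes $W_k(y|\cdot)$. Let $Q_k$ be the average of the distributions $W_k(\cdot|x_y)$ over $y\in\cY_k$, so that $W_k(y|x)\le qQ_k(y)$. Define $W_k'=(1-\delta)W_k+\delta Q_k$, with $\delta\le1/2$. This channel has likelihood ratios at most $q/\delta$. It is a degraded version of the original, so $\Gamma'\le\Gamma$ and $S'\le S$.

Let $E$ indicate that the output was replaced by a sample from $Q_k$, and write $w_x,w_x'$ for $W_k(\cdot|x),W_k'(\cdot|x)$. Then
\begin{align*}
I(X;Y_k|Y_k')&\le I(X;Y_k|E,Y_k')+I(E;Y_k'|X)\\
&\le\delta C_k+\max_x\big[D(w_x\|w_x')+\delta D(Q_k\|w_x')\big].
\end{align*}
We have $w_x\le2w_x'$ and $Q_k\le w_x'/\delta$. Convexity and \eqref{eq:rows} give $h^2(w_x,w_x')\le4\delta C_k$ and $h^2(Q_k,w_x')\le4C_k$. So by \eqref{eq:KLH}, the last display is at most $c\,\delta\log(e/\delta)\,C_k$. By \eqref{eq:multi} and \eqref{eq:loss},
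\[
\Cs\le\Cs'+c\,\delta\log(e/\delta)\,K\,\Cs .
\]
Taking $\delta=(c_1K)^{-2}$, with $c_1$ a large absolute constant, gives $\Cs\le2\Cs'$. Now apply \eqref{eq:main} and $S'\le2K\Lambda'\Gamma'$ to the new channel, for which $\Lambda'\le c\log(eKq)$.
\end{proof}

The two theorems extend to the private-message capacity region $\cal C$, at a cost that is logarithmic in the spread of the individual capacities. Let $\cal L$ consist of the nonnegative vectors dominated by convex combinations of the vectors $(\|B_kL_k\|^2)_k$.

\begin{cor}
Suppose that $C_{\min}=\min_kC_k>0$, and let $C_{\max}=\max_kC_k$. With $G=c\min\{q\ell^5,\lambda^{5/2}\ell^{3/2}\sqrt K\}$,
\[
\tfrac12{\cal L}\subseteq{\cal C}\subseteq G\log(eKC_{\max}/C_{\min})\,{\cal L}.
\]
\end{cor}

\begin{proof}
The first inclusion follows from \eqref{eq:compare} and time sharing. For the second, fix $R\in\cal C$ and weights $\mu_k\ge0$ with maximum $1$. Let $\sigma=\max_{r\in\cal L}\mu\cdot r$ and $R(t)=\sum_{k:\mu_k\ge t}R_k$. Apply the theorems to the channel in which all the other receivers have constant outputs. This gives $R(t)\le G\sigma/t$, and at $t=1$ it also gives $C_{\min}\le G\sigma$. Trivially, $R(t)\le KC_{\max}$. Split the integral $\mu\cdot R=\int_0^1R(t)\,dt$ at $t=C_{\min}/(KC_{\max})$ to obtain $\mu\cdot R\le G\sigma\log(eKC_{\max}/C_{\min})$.
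\end{proof}

\section{The Hidden Matching Channel}\label{sec:hm}

We now show that the square root is necessary. To see that it is not caused by the restriction to independent bits, we also consider
\[
\Gamma^+=\sup_{P_{U_1\cdots U_KX}}\ \sum_kI(U_k;Y_k|U^{k-1}),
\]
where the finite auxiliaries may be arbitrarily dependent. This is at least the $K$-receiver Marton sum rate $\sum_k[I(U_k;Y_k)-I(U_k;U^{k-1})]$. For $K=2$, it is an upper bound on $\Cs$ \cite{Marton}.

\begin{thm}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. For every integer $d\ge K$ and every $0<\epsilon\le1/2$, there is a $K$-receiver channel with $q=4d$, whose transition probabilities all lie in $[(1-\epsilon)/q,(1+\epsilon)/q]$, such that
\[
S\le K\epsilon^2,\qquad\Cs\ge cK\epsilon^2/\sqrt d,\qquad\Gamma\le c'\epsilon^2,\qquad\Gamma^+\le c'\epsilon^2(1+K\ell^2/d).
\]
\end{thm}

These channels have $\kappa\le3$. With $d=K$, both bounds of Theorem \ref{thm:sqrt} are tight up to the factor $\ell^{3/2}$. With $d=\lceil K\ell^2\rceil$, the sum capacity exceeds even $\Gamma^+$ by a factor of order $\sqrt K/\ell$. Using only $\min\{K,\lfloor q/4\rfloor\}$ active receivers gives the lower bound of order $\sqrt{\min(K,q)}$ stated in the introduction.

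The construction borrows the birthday effect from the hidden matching problem of communication complexity \cite{GKKRW}. Let $\cX=\{\pm1\}^K$, and fix masks $\xi_k(x)\in\{\pm1\}^d$. Receiver $k$ observes $(i,\sigma,y)\in[d]\times\{0,1\}\times\{\pm1\}$ with probability
\[
W_k(i,\sigma,y|x)=\frac1{4d}\big(1+\epsilon\,y\,x_k^\sigma\,\xi_{ki}(x)\big).
\]
The mask hides $x_k$ from any one output. It cancels when two outputs for the same input have equal $i$ and different $\sigma$.

\begin{proof}
Every input gives an output distribution at $\chi^2$-divergence $\epsilon^2$ from uniform, so $C_k\le\epsilon^2$.

\emph{Step 1: the code.} Let $M_k=x_k$ be independent uniform signs, and send $x$ a total of $2N$ times, where $N=\lceil32\sqrt d/\epsilon^2\rceil$. Receiver $k$ forms two vectors $z,z'\in\mathbb R^d$. The entry $z_i$ is the sum of the values $y$ received with index $(i,0)$ in the first half, and $z_i'$ is the sum of those received with index $(i,1)$ in the second half.

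Given $x$, these vectors are independent. Their means are $\mu=N\epsilon\,\xi_k(x)/(2d)$ and $x_k\mu$, and their covariances are at most $(N/2d)I$. So $\langle z,z'\rangle$ has mean $x_k\|\mu\|^2$, and
\[
\frac{\operatorname{Var}\langle z,z'\rangle}{\|\mu\|^4}\le\frac4{N\epsilon^2}+\frac{4d}{N^2\epsilon^4}\le\frac14 .
\]
By Chebyshev's inequality, its sign equals $x_k$ with probability at least $3/4$. Fano's inequality and \eqref{eq:multi} give $\Cs\ge cK/N\ge cK\epsilon^2/\sqrt d$, for every choice of masks.

\emph{Step 2: the masks.} Let $\Phi_k$ be the matrix with entries $x_k^\sigma\xi_{ki}(x)/\sqrt d$, whose rows are indexed by $(i,\sigma)$ and columns by $x$. All output probabilities are at least $1/(8d)$. So for input distributions $P$ and $Q$,
\begin{equation}\label{eq:chi}
\chi^2(W_kP\|W_kQ)\le\epsilon^2\|\Phi_k(P-Q)\|^2 .
\end{equation}
We claim that some masks satisfy, for all $a_1,\dots,a_K\in\mathbb R^{\cX}$,
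\begin{equation}\label{eq:chevet}
\sum_k\|\Phi_ka_k\|^2\le c\sum_k\|a_k\|^2+c\,\frac Kd\,\big\|\max_k|a_k|\big\|_1^2,
\end{equation}
where the maximum is taken coordinatewise.

Draw the masks uniformly at random. For each fixed $\sigma$, the corresponding rows $\Phi_{k\sigma}$ have independent entries $\pm1/\sqrt d$. By homogeneity, it suffices to bound $\E\sup\sum_k\langle u_k,\Phi_{k\sigma}a_k\rangle$ by a constant, where the supremum is over
\[
\sum_k\|u_k\|^2\le1,\qquad\sum_k\|a_k\|^2\le1,\qquad\big\|\max_k|a_k|\big\|_1\le\sqrt{d/K}.
\]
We follow the proof of Chevet's inequality \cite{LT}. By Jensen's inequality, replacing the signs by standard Gaussians costs a factor at most $\sqrt{\pi/2}$. Next,
\[
\|ua^T-u'a'^T\|_F^2\le\big\|\,\|a\|u-\|a'\|u'\,\big\|^2+\big\|\,\|u\|a-\|u'\|a'\,\big\|^2,
\]
since the right side minus the left is
\[
(\|u\|\|a\|-\|u'\|\|a'\|)^2+2(\|u\|\|u'\|-\langle u,u'\rangle)(\|a\|\|a'\|-\langle a,a'\rangle).
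\]
Let $\zeta_k\in\mathbb R^d$ and $\zeta_k'\in\mathbb R^{\cX}$ be independent standard Gaussian vectors. The Sudakov--Fernique comparison bounds the expected Gaussian supremum by
\begin{align*}
\frac1{\sqrt d}\,\E\sup\sum_k\big(\|a_k\|\langle\zeta_k,u_k\rangle+\|u_k\|\langle\zeta_k',a_k\rangle\big)
&\le\frac{\E\max_k\|\zeta_k\|}{\sqrt d}+\frac{\E\max_x\|(\zeta_k'(x))_k\|}{\sqrt K}\\
&\le\frac{\sqrt d+\sqrt{2\log K}}{\sqrt d}+\frac{\sqrt K+\sqrt{2K\log2}}{\sqrt K}.
\end{align*}
This is bounded, which proves \eqref{eq:chevet}.

\emph{Step 3: the value $\Gamma$.} For a map $f$, put $a_k(x)=\E[U_k\mathbf 1\{f(U)=x\}]$. Then $|a_k|\le P_X$, and Bessel's inequality gives $\sum_ka_k(x)^2\le P_X(x)$. By \eqref{eq:chi}, $\|B_kL_k\|^2\le\epsilon^2\|\Phi_ka_k\|^2$. So \eqref{eq:chevet} gives $\Gamma\le c\epsilon^2$.

\emph{Step 4: the value $\Gamma^+$.} Let $p_k=P_{X|U^k}$ for $0\le k\le K$, which is a martingale. By \eqref{eq:chi}, it suffices to bound $\sum_k\E\|\Phi_k(p_k-p_{k-1})\|^2$ by $c(1+K\ell^2/d)$. We use the following fact. If $\alpha_j\ge0$ is $U^j$-measurable and $\E[\sum_{j\ge k}\alpha_j|U^k]\le b$ for all $k$, then
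\begin{equation}\label{eq:energy}
\E\Big(\sum_j\alpha_j\Big)^2\le2\,\E\sum_k\alpha_k\sum_{j\ge k}\alpha_j\le2b\,\E\sum_j\alpha_j.
\end{equation}
Split $p_k=p_k'+p_k''$, where $p_k'=\min\{p_k,1/K\}$ coordinatewise.

The process $p_k'$ is a supermartingale. Put $\alpha_j=p_j'-\E[p'_{j+1}|U^j]$ for $j<K$, put $\alpha_K=p_K'$, and let $\pi=\sum_j\alpha_j$. Then $\E[\sum_{j\ge k}\alpha_j|U^k]=p_k'$. Applying \eqref{eq:energy} to each coordinate, and to the sum of the coordinates, gives $\E\|\pi\|^2\le2/K$ and $\E\|\pi\|_1^2\le2$. Since $p_k'\le\E[\pi|U^k]$, we can write $p_k'=\E[\pi_k|U^k]$ with $0\le\pi_k\le\pi$. By Jensen's inequality and \eqref{eq:chevet}, both $\sum_k\E\|\Phi_kp_k'\|^2$ and $\sum_k\E\|\Phi_kp_{k-1}'\|^2$ are at most $c\,\E(K\|\pi\|^2+\|\pi\|_1^2)\le c$.

For the other part, put $a_k=p_k''-p_{k-1}''$. Then $\sum_k\E\|a_k\|^2\le\sum_k\E\|p_k-p_{k-1}\|^2\le1$. Let $N_t$ be the number of inputs $x$ with $\max_kp_k(x)>t$, so that $\|\max_k|a_k|\|_1\le\int_{1/K}^1N_t\,dt$. Apply \eqref{eq:energy} with $\alpha_j$ equal to the number of inputs whose probability first exceeds $t$ at time $j$. Doob's maximal inequality allows $b=1/t$, and so $\E N_t^2\le2/t^2$. By Minkowski's inequality, $\E\|\max_k|a_k|\|_1^2\le2\log^2K$. Now \eqref{eq:chevet} gives $\sum_k\E\|\Phi_ka_k\|^2\le c(1+K\ell^2/d)$, which completes the proof.
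\end{proof}

\section{Conclusion}

We have shown that a single-letter linear information coupling problem, with one bit per receiver, bounds the sum capacity of every discrete memoryless broadcast channel from both sides. For fixed output alphabets, the two bounds differ by a polylogarithmic factor in the number of receivers. For very noisy channels with unrestricted alphabets, the worst-case factor is $K^{1/2+o(1)}$, and it is attained by carrying information in correlations between letters. Two questions remain open. One is the exact power of the logarithms. The other is the dependence on $q$ when $q$ is much smaller than $K$, which our bounds place between $\sqrt q$ and $\min\{q,\sqrt K\}$, up to logarithmic factors.

\begin{thebibliography}{99}
\bibitem{Cover} T. M. Cover, ``An achievable rate region for the broadcast channel,'' and E. C. van der Meulen, ``Random coding theorems for the general discrete memoryless broadcast channel,'' both in \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
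\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{SS} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.
\bibitem{KRV} S. Kannan, A. Raja, and P. Viswanath, ``Approximately optimal wireless broadcasting,'' arXiv:1011.2835, 2010.
\bibitem{FF} O. Fawzi and P. Ferm\'e, ``Broadcast channel coding: Algorithmic aspects and non-signaling assistance,'' arXiv:2310.05515, 2023.
\bibitem{HZ} S.-L. Huang and L. Zheng, ``Linear information coupling problems,'' arXiv:1206.3612, 2012; extended version, arXiv:1406.2834, 2014.
\bibitem{BZ} S. Borade and L. Zheng, ``Euclidean information theory,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.
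\bibitem{HSZ} S.-L. Huang, C. Suh, and L. Zheng, ``Euclidean information theory of networks,'' arXiv:1505.04673, 2015.
\bibitem{BM} L. Birg\'e and P. Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol. 4, 1998.
\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, ``Scale-sensitive dimensions, uniform convergence, and learnability,'' \emph{J. ACM}, vol. 44, 1997.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Nat} B. K. Natarajan, ``On learning sets and functions,'' \emph{Machine Learning}, vol. 4, 1989.
\bibitem{MV} S. Mendelson and R. Vershynin, ``Entropy and the combinatorial dimension,'' \emph{Invent. Math.}, vol. 152, 2003.
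\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Dueck} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 6, 1981.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol. 19, 2008.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, ``Exponential separations for one-way quantum communication complexity, with applications to cryptography,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\end{document}
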